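# The Price of the Mass Constraint in Partial Optimal Transport: Tight Lower Bounds for Adaptive Accelerated Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, the worst-case iteration count of Adaptive Primal-Dual Accelerated Gradient Descent (APDAGD) for Partial Optimal Transport (POT) on $n$ points. Nguyen et al. (2024) gave the upper bound $\widetilde O(\sqrt n/\varepsilon)$. We first prove that $\Omega(\sqrt{n\log n}/\varepsilon)$ iterations are necessary, despite the line search. For $\varepsilon\ge\log n/\sqrt n$, the hard instance has uniform marginals. We then prove that the same algorithm solves standard Optimal Transport (OT) with uniform marginals in $\widetilde O(1/\varepsilon^2)$ iterations. The gap comes from the single constraint that fixes the transported mass, and multiplying that constraint by $n^{-1/2}$ removes it. One heavy atom has the same effect on OT, so the known $\widetilde O(n^{2.5}/\varepsilon)$ running time of APDAGD for general OT is also tight.

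## Introduction

Optimal Transport (OT) asks for the cheapest coupling of two measures of equal mass. At scale it is usually solved through entropic regularization followed by rounding (Cuturi 2013; Altschuler, Weed, and Rigollet 2017). Partial Optimal Transport (POT) replaces the marginal equations by inequalities and adds one equation prescribing the total mass to be moved.

Nguyen et al. (2024) designed a rounding procedure for POT and used it to carry OT solvers over to POT. Their main practical solver is APDAGD (Dvurechensky, Gasnikov, and Kroshnin 2018), with $\widetilde O(\sqrt n/\varepsilon)$ iterations. This equals the known bound for OT (Lin, Ho, and Jordan 2019), which suggests that the additional equation costs nothing. The factor $\sqrt n$ has since motivated other POT solvers (Truong et al. 2026).

To our knowledge, this factor has not been shown to occur for either problem. Lin, Ho, and Jordan (2019) showed that the norm of the dual solution can grow with $n$. That limits one analysis of APDAGD, but says nothing about the steps its line search selects. With uniform marginals, the curvature in each row or column variable at the optimum is about $n$ times smaller than the analysis assumes, so adaptive steps might cancel the factor. This raises a question:

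> *Does the line search remove the factor $\sqrt n$, and is the answer the same for POT as for OT?*

For uniform marginals, it removes the factor for OT but not for POT. Our contributions are as follows (Table 1).

- We construct POT instances on which APDAGD needs $\Omega(\sqrt{n\log n}/\varepsilon)$ iterations under any stopping rule. The multiplier of the mass constraint enters a persistent oscillation that keeps the accepted steps small.
- We prove the same lower bound for OT with one heavy atom.
- We prove an upper bound governed by the largest right-hand side among the constraints. It is polylogarithmic in $n$ for OT with uniform marginals, and for POT after rescaling.

| Problem | Marginals | Previous bound | This paper |
|---|---|---|---|
| POT | uniform | $\widetilde O(\sqrt n/\varepsilon)$ | $\Omega(\sqrt{n\log n}/\varepsilon)$ |
| OT | uniform | $\widetilde O(\sqrt n/\varepsilon)$ | $\widetilde O(1/\varepsilon^2)$ |
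| OT | general | $\widetilde O(\sqrt n/\varepsilon)$ | $\Omega(\sqrt{n\log n}/\varepsilon)$ |
| POT or OT, rescaled | general | – | $\widetilde O(1/\varepsilon^2)$ |

*Table 1: Iterations of APDAGD for $\log^2n/\sqrt n\le\varepsilon\le1/100$.*

## Preliminaries

### Notation

Throughout, $n$ exceeds an absolute constant and $0<\varepsilon\le1/100$. Constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\widetilde O$ hides powers of $\log(n/\varepsilon)$. The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly in all other parameters and in the iteration number. Unmarked norms are Euclidean. Functions of vectors act entrywise. We write $D_F(y,z)=F(y)-F(z)-\langle\nabla F(z),y-z\rangle$.

### Partial Optimal Transport

Let $r,c\in\mathbb R_+^n$ have masses at most $1$, and let $C\in[0,1]^{n\times n}$. POT with transported mass $s$ is
$$\min_{X,p,q\ge0}\langle C,X\rangle\quad\text{s.t.}\quad X\mathbf 1+p=r,\quad X^\top\mathbf 1+q=c,\quad \mathbf 1^\top X\mathbf 1=s .$$
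We abbreviate this as $\min\{\langle d,x\rangle:Ax=b,\ x\ge0\}$, with $x=(X,p,q)$ and $b=(r,c,s)$. In OT, $r$ and $c$ are probability vectors, and the slacks and the last equation are absent.

**Definition 1** ($\varepsilon$-approximation). An $\varepsilon$-approximation is a feasible plan whose cost exceeds the optimum by at most $\varepsilon$.

*Rounding* means Round-POT (Nguyen et al. 2024) for POT, and Algorithm 2 of Altschuler, Weed, and Rigollet (2017) for OT. Both map $x\ge0$ to a feasible point within $\ell_1$ distance $23\|Ax-b\|_1$. Both return a plan
$$\bar X=X'+e_1e_2^\top/\|e_2\|_1,\qquad 0\le X'\le X,\quad 0\le e_1\le r,\quad e_2\ge0, \tag{1}$$
where the last term is omitted if $e_2=0$.

We take $r,c$ to be the marginals handed to APDAGD. The usual preprocessing mixes the input with the uniform distribution, so it leaves uniform marginals unchanged.

### APDAGD

Set $\gamma=\varepsilon/(4\log n)$ and $f(x)=\langle d,x\rangle+\gamma\langle x,\log x\rangle$. For $z=(u,v,t)$, with $t$ absent for OT, let
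$$x(z)=\exp(A^\top z-d/\gamma-1),\qquad F(z)=\|x(z)\|_1-\langle b,z\rangle .$$
Then $\nabla F(z)=Ax(z)-b$. The exponential dual used in the works above is $\gamma F(-\,\cdot/\gamma)$, and their Lipschitz estimate $M$ corresponds to the step $h=1/(\gamma M)$. We allow any initial estimate $0<L_0\le12/\gamma$, which covers the range prescribed by Nguyen et al. (2024).

**Algorithm 1 (APDAGD).** Start from $\eta_0=\zeta_0=0$, $\beta_0=0$ and $h_0=1/(\gamma L_0)$. At iteration $k\ge1$, try $h=2h_{k-1},h_{k-1},h_{k-1}/2,\dots$ in turn.

1. Find $\alpha>0$ with $\alpha^2=h\beta$, where $\beta=\beta_{k-1}+\alpha$. Put $\tau=\alpha/\beta$.
2. Put $\lambda=\tau\zeta_{k-1}+(1-\tau)\eta_{k-1}$ and $g=\nabla F(\lambda)$.
3. Put $\zeta=\zeta_{k-1}-\alpha g$ and $\eta=\tau\zeta+(1-\tau)\eta_{k-1}=\lambda-hg$.
4. The trial *passes* if $D_F(\eta,\lambda)\le\frac h2\|g\|^2$.

The quantities of the first passing trial receive the index $k$. The primal iterate is $\hat x_k=\beta_k^{-1}\sum_{i\le k}\alpha_ix(\lambda_i)$.

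Each trial costs $O(n^2)$ operations, and all steps lie on the *grid* $h_02^{\mathbb Z}$. Write $\delta_k=\eta_k-\eta_{k-1}$, with $\delta_0=0$ and $\tau_0=1$.

**Lemma 2** (Momentum and energy). *Every trial at iteration $k+1$ satisfies*
$$\lambda=\eta_k+\theta\delta_k,\qquad \theta=(1-\tau_k)\sqrt{(1-\tau)h/h_k}. \tag{2}$$
*The energy $F(\eta_k)+\|\delta_k\|^2/(2h_k)$ is nonincreasing in $k$.*

All proofs are in the Appendix.

## Revisiting APDAGD for POT

**Theorem 3** (Lower bound for POT). *For all $n,\varepsilon,L_0$ as above, there are a POT instance with $\max C_{ij}=1$ and a number $N=\Omega(\sqrt{n\log n}/\varepsilon)$ with the following property. For every $1\le k\le N$, we have $\|A\hat x_k-b\|_1\ge2\varepsilon$, and the rounding of $\hat x_k$ is not an $\varepsilon$-approximation. If $\varepsilon\ge\log n/\sqrt n$, the instance has $r=c=\mathbf 1/n$.*

*Proof sketch.* **Step 1:** We give the instance a cheap block that can hold all but $3\varepsilon$ of the mass. The remainder cannot be placed until $\Omega(n)$ dual variables have each moved by $\Omega(\log n/\varepsilon)$.

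**Steps 2 and 3:** We follow the initial iterations, in which the slacks shrink and the step doubles. A shooting argument selects the cost of the block so that this phase ends with a small, prescribed error in the transported mass.

**Step 4:** From then on this error changes sign at every iteration and keeps the steps bounded. By Lemma 2, each marginal multiplier then moves by $O(\sqrt{\log n/n})$ per iteration.

**Step 5:** Rounding puts the remainder on entries that are too expensive. ∎

**Theorem 4** (Lower bound for OT). *Let $n$ be odd, $\varepsilon\ge\log^2n/\sqrt n$ and $L_0\le1/(4\gamma)$. There is an OT instance with $\max C_{ij}=1$ on which none of the first $\Omega(\sqrt{n\log n}/\varepsilon)$ primal iterates rounds to an $\varepsilon$-approximation.*

**Remark 5.** These bounds concern Algorithm 1 in exact arithmetic, and the instances depend on $L_0$. They do not apply to other solvers, such as the Dual Extrapolation method of Nguyen et al. (2024).

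## Trapping the Line Search

In both constructions, symmetry confines the iterates to a subspace on which, up to an additive constant,
$$F=\Psi+G+E,\qquad \Psi=s(e^{w}-w),\qquad w(z)=\langle a,z\rangle+\omega. \tag{3}$$
Here $s$ and $\|a\|$ are $\Theta(1)$, and $G$ and $E$ are convex. The term $\Psi$ has large curvature, $G$ is nearly linear, and $E$ is negligible.

We will arrange that the grid contains a step $h_*$ with
$$s\|a\|^2h_*=1.01+o(1).$$
The step $2^jh_*$ is said to have *level* $j$. Define
$$w_k=w(\eta_k),\qquad y_k=(1-\tau_k)\sqrt{h_*/h_k}\,\langle a,\delta_k\rangle,\qquad \nu_k=\frac{\|\nabla G(\eta_k)\|}{s\|a\|},$$
and let $(\mu_0,\dots,\mu_4)=(0.006,\,0.006,\,0.018,\,0.12,\,0.4)$.

**Definition 6.** State $k$ is *trapped* if $j=\min\{4,\text{level of }h_k\}$ is nonnegative and
$$w_ky_k\ge0,\qquad \mu_j\nu_k\le|w_k|\le4\nu_k,\qquad |y_k|\le5\nu_k .$$
It is *regular* if $0<\nu_k=o(1)$, $\|\delta_k\|^2/h_k=O(\log n)$, and
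$$\|\nabla G(z)-\nabla G(\eta_k)\|+|\langle a,\nabla G(z)\rangle|+\|\nabla E(z)\|=o(\nu_k),\qquad \|\nabla^2(G+E)(z)\|=o(1)$$
for all $z$ in the subspace with $\|z-\eta_k\|=O(\sqrt{\log n})$ and $|w(z)|\le1$.

**Lemma 7** (The trap persists). *Suppose state $k$ is trapped and regular, and $h_{k+1}$ has level at most $5$. Then $h_{k+1}$ has level in $\{0,\dots,4\}$, and state $k+1$ is trapped.*

The hypothesis on $h_{k+1}$ is automatic once $h_k$ has level at most $4$. The next lemma supplies it at the moment of entry.

**Lemma 8** (Long steps fail). *Consider a trial of level at least $3$ with $\ell=w(\lambda)<0$ and $\ell=o(1)$. If $\|\nabla(G+E)(\lambda)\|\le2s\|a\||\ell|$ and $\langle a,\nabla(G+E)(\lambda)\rangle=o(|\ell|)$, then the trial fails.*

## Rescaled APDAGD

### Setup

Choose weights $\sigma_i\in(0,1]$ with $\sum_i1/\sigma_i\le6n$. Multiply the $i$th constraint by $\sqrt{\sigma_i}$, and run Algorithm 1. The choice $\sigma=\mathbf 1$ is the original method.

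We assume that all $r_i$ and $c_j$ are at least $\varepsilon/(64n)$. For POT we assume the same of $s$, $\|r\|_1-s$ and $\|c\|_1-s$. The instances of Theorems 3 and 4 satisfy these assumptions.

### Computational Complexity

**Theorem 9** (Upper bound). *Let $B\in[1/n,1]$ satisfy $\sigma_ib_i\le B$ for all $i$. For both POT and OT, the rounding of $\hat x_k$ is an $\varepsilon$-approximation after*
$$\widetilde O\big(\min\{\sqrt n/\varepsilon,\ nB/\varepsilon^2\}\big)$$
*iterations.*

The proof uses no global Lipschitz constant for $\nabla F$, which does not have one. It rests on the inequality $\nabla F\ge-b$: a multiplier with a small right-hand side can only increase slowly.

**Corollary 10** (Separation). *Fix $\varepsilon$ and let the marginals be uniform. APDAGD needs $\operatorname{polylog}(n)$ iterations for OT and, in the worst case, $\widetilde\Theta(\sqrt n)$ for POT. After the mass constraint is multiplied by $n^{-1/2}$, it needs $\operatorname{polylog}(n)$ iterations for POT.*

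Indeed, $B=1/n$ is admissible in the first and third cases, and Theorem 3 gives the lower bound. For general marginals, the weights $\sigma_i=\min\{1,1/(nb_i)\}$ also give $B=1/n$.

## Conclusion

The $\widetilde O(n^{2.5}/\varepsilon)$ bound for APDAGD cannot be improved beyond logarithmic factors, for either POT or OT. The two problems nevertheless behave differently. At fixed accuracy, OT exhibits a polynomial slowdown only when some atom is far heavier than average. In POT the mass constraint plays that role even for uniform marginals. We leave open whether the $\widetilde O(1/\varepsilon^2)$ bound is tight for the rescaled method.

# Appendix

## Additional Related Literature

Lower bounds for methods with coefficients fixed in advance (Arjevani and Shamir 2016) do not cover a line search. Genans (2026) uses local smoothness to take large steps on the semi-dual of unbalanced OT, an idea close to that of Theorem 9. Truong et al. (2026) state $\widetilde O(n^{1/3}\varepsilon^{-5/3})$ iterations for an accelerated Sinkhorn method for POT. With $B=1/n$, the bound of Theorem 9 is at most $\widetilde O(n^{1/3}\varepsilon^{-4/3})$.

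Diagonal preconditioning and shooting arguments are classical. The energy in Lemma 2 is standard for accelerated methods (see Chambolle and Dossal 2015). The estimate sequence in the proof of Theorem 9 is that of Dvurechensky, Gasnikov, and Kroshnin (2018).

## Trapping the Line Search

### Proof of Lemma 2

Equation (2) is trivial for $k=0$. For $k\ge1$ it follows from
$$\zeta_k-\eta_k=\frac{1-\tau_k}{\tau_k}\delta_k,\qquad \tau_k^2=\frac{h_k}{\beta_k},\qquad \tau^2=\frac{(1-\tau)h}{\beta_k}.$$
For the accepted trial, the test and convexity give
$$F(\eta_{k+1})\le F(\eta_k)+\langle g,\theta\delta_k\rangle-\tfrac h2\|g\|^2=F(\eta_k)+\frac{\theta^2\|\delta_k\|^2-\|\delta_{k+1}\|^2}{2h}.$$
Finally, $\theta^2/h\le1/h_k$. ∎

### Proof of Lemma 7

Write $\nu=\nu_k$ and $\kappa_i=1.01\cdot2^i-1$, so that
$$(\kappa_0,\dots,\kappa_5)=(0.01,\ 1.02,\ 3.04,\ 7.08,\ 15.16,\ 31.32).$$
Consider a trial of level $i\in\{0,\dots,5\}$. By (2), $\|\lambda-\eta_k\|=O(\sqrt{\log n})$ and
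$$\ell:=w(\lambda)=w_k+\sqrt{2^i(1-\tau)}\,y_k. \tag{4}$$
Thus $\ell$ has the sign of $w_k$, and $|w_k|\le|\ell|=O(\nu)$. Regularity gives $g=s\ell a+\nabla G(\eta_k)+o(\nu)$, and hence
$$w(\eta)=-\kappa_i\ell+o(\nu),\qquad \|g\|^2=s^2\|a\|^2(\ell^2+\nu^2)+o(\nu^2).$$
The regularity estimates hold on the whole segment $[\lambda,\eta]$, so $D_F(\eta,\lambda)=\frac s2(hs\|a\|^2\ell)^2+o(\nu^2)$. The test therefore reads
$$\kappa_i\ell^2\le(1+o(1))\nu^2. \tag{5}$$

Let $j$ be as in Definition 6. Level $5$ is tried only if $j=4$. It then fails, because $31.32\cdot0.4^2>1$. Level $0$ passes, because there $|\ell|\le9\nu$ and $0.01\cdot81<1$. The accepted level $i$ thus satisfies $0\le i\le\min\{4,j+1\}$. Regularity also gives $\nu_{k+1}=(1+o(1))\nu$.

*Signs.* Since $|\ell|\ge0.006\nu$, the numbers $w_{k+1}$ and $w_k$ have opposite signs. Hence $w_{k+1}y_{k+1}\ge0$.

*Upper bounds.* By (5), $|w_{k+1}|\le(\sqrt{\kappa_i}+o(1))\nu\le3.9\nu$. Since $\kappa_i/2^i\le0.9475$,
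$$|y_{k+1}|\le2^{-i/2}(|w_{k+1}|+|w_k|)\le4.98\nu.$$

*Lower bound.* If $i=j+1$, then $|w_{k+1}|\ge(\kappa_i\mu_{i-1}-o(1))\nu$. For $i=1,\dots,4$, the products $\kappa_i\mu_{i-1}$ are $0.00612$, $0.01824$, $0.12744$ and $1.8192$. Each exceeds $\mu_i$.

If $i\le j$, then level $i+1$ failed. As $\tau$ is nondecreasing in $h$, (4) shows that $|\ell|$ at level $i+1$ is at most $\sqrt2$ times its value at level $i$. By (5),
$$|w_{k+1}|\ge\big(\kappa_i/\sqrt{2\kappa_{i+1}}-o(1)\big)\nu.$$
The constant exceeds $0.007$ for $i=0$ and $0.41$ for $1\le i\le4$, so it exceeds $\mu_i$.

All these bounds hold with a fixed margin, which absorbs the change from $\nu$ to $\nu_{k+1}$. In particular, errors do not accumulate over iterations. ∎

### Proof of Lemma 8

We have $\Delta:=w(\eta)-\ell=(1+o(1))hs\|a\|^2|\ell|>0$. By convexity of $G+E$,
$$D_F(\eta,\lambda)\ge se^\ell(e^\Delta-1-\Delta)\ge(1-o(1))\tfrac s2\big(hs\|a\|^2\ell\big)^2 .$$
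On the other hand, $\frac h2\|g\|^2\le(5+o(1))\frac h2s^2\|a\|^2\ell^2$. The trial fails because $hs\|a\|^2\ge8$. ∎

## Revisiting APDAGD for POT

In both constructions, $E(z)$ is the total mass that $x(z)$ puts on entries of cost at least $1/2$. Call $z$ *low* if $u_i+v_j+t\le\log n/\varepsilon$ for all $i,j$, with $t=0$ for OT. Since $1/(2\gamma)=2\log n/\varepsilon$, every low point satisfies
$$E,\ \|\nabla E\|,\ \|\nabla^2E\|\le3n^{2-1/\varepsilon}\le\varepsilon n^{-10}. \tag{6}$$

### Proof of Theorem 3

#### Step 1: The Instance and the First Iteration

Let $S=\{1,\dots,m\}$ and $\rho=\min\{1/n,\ \varepsilon/(\sqrt n\log n)\}$. Put $r_i=c_i=1/n$ on $S$ and $r_i=c_i=\rho$ outside $S$. Let $s=m/n+3\varepsilon$. We choose $m$ below so that $s\in[1/17,1/2]$. Then $m$ and $n-m$ are $\Theta(n)$, and $(n-m)\rho\ge4\varepsilon$.

For a parameter $\omega\in[-3\log n,0]$, set
$$C_{ij}=\begin{cases}C_S:=\gamma\big(\log(m^2/s)-1-\omega\big)& i,j\in S,\\ 1/2& i=j\notin S,\\ 1&\text{otherwise.}\end{cases}$$
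Note that $0\le C_S\le2\varepsilon$.

By symmetry, at all iterates the row and column multipliers share one value $u$ on $S$ and one value $u'$ outside $S$. Write $p=e^{u-1}$ and $p'=e^{u'-1}$ for the slacks. Then (3) holds with $w=2u+t+\omega$, $\|a\|^2=1+2/m$ and
$$G=2mp+6\varepsilon u+2(n-m)(p'-\rho u').$$
The entries of $\nabla G$ are $p+3\varepsilon/m$ on $S$, $p'-\rho$ outside $S$, and $0$ for $t$. Since $t=w-2u-\omega$,
$$z\text{ is low whenever}\quad u,u'\le0,\quad w\le1,\quad u\ge-\log n/(3\varepsilon). \tag{7}$$

We choose $m$ so that $h_1$ is the same for all $\omega\in[-3\log n,-\log n/100]$. The first test reads
$$T(h):=F(-hg)-F(0)+\tfrac h2\|g\|^2\le0,\qquad g=\nabla F(0).$$
The function $T$ is convex with $T(0)=0$. For these $\omega$, the marginal entries of $g$ are $e^{-1}-r_i+o(1/n)$, and the last entry is $-s+o(1)$. For $h\le5$, the mass of $X$ is $o(1)$ at both $0$ and $-hg$. Hence
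$$T(h)=2mT_{1/n}(h)+2(n-m)T_\rho(h)-hs^2/2+o(1), \tag{8}$$
where $T_\xi$ is the analogue of $T$ for the scalar function $e^{u-1}-\xi u$.

As $\xi\to0$, $T_\xi(h)$ tends to $e^{-1}(e^{-h/e}-1+h/(2e))$. This limit is negative at $h=4$ and positive at $h=5$. So steps at most $4$ pass, steps at least $5$ fail, and $h_1\in[1/6,5)$.

At most one grid point $h$ lies in $(4,5)$. Because $m=n(s-3\varepsilon)$, the main term of (8) at this $h$ is a quadratic in $s$ with leading coefficient $-h/2$. Take $\bar s\in(1/4,1/2]$ with $1.01/\bar s$ on the grid. Consider the three values of $m$ that put $s$ within $1/n$ below $\bar s$, $\bar s/2$ and $\bar s/4$.

These values of $s$ are at least $1/17$ apart, so the quadratic has absolute value $\Omega(1)$ at one of them. Fix that $m$, or any of the three if no grid point lies in $(4,5)$. Then $h_1$ is independent of $\omega$ in the stated range, and the required step $h_*$ exists.

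#### Step 2: The Slacks under Doubling Steps

For each $\omega\in[-3\log n,0]$, run the recursion with the prescribed steps $h_k=2^{k-1}h_1$, ignoring the test. The iterates are continuous in $\omega$. Let $J$ and $K$ be the first indices with $h_J\ge\log n$ and $h_K\ge n/\log n$, and write $\ell_k=w(\lambda_k)$.

We have $\tau_1=1$ and $\tau_{k+1}^2/(1-\tau_{k+1})=2\tau_k^2$. Thus $\tau_k\ge1/2$, and $\theta\le1/2$ in (2).

**Claim.** *Let $k\le K$ and $\ell_1,\dots,\ell_k\le1$. Then $u$ and $u'$ are nonincreasing along $\lambda_1,\eta_1,\dots,\eta_k,\lambda_{k+1}$ and drop by at most $2$ at a time. For $j\le k$, the point $\lambda_j$ is low, and the marginal entries of $g_j$ are $1+o(1)$ times the corresponding slacks. At $\lambda_j$, both $h_jp$ and $h_jp'$ lie in $[e^{-8},1.9]$, and they are at most $3/4$ if $j\ge2$.*

We use induction on $j$, treating $u$ and $u'$ together and writing out the argument for $u$. Let $\pi_j=h_jp(\lambda_j)$, so $\pi_1=h_1/e\in[e^{-3},1.9]$. Let $\chi_j$ be the drop of $u$ from $\lambda_j$ to $\eta_j$. Let $\phi_j$ be its drop from $\eta_{j-1}$ to $\lambda_j$, with $\phi_1=0$.

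If $\pi_j\ge e^{-8}$, then $p=\Omega(\log n/n)$, and $\lambda_j$ is low by (7). The gradient entry is then $p+O(1/n)$, so $\chi_j=(1+o(1))\pi_j\le2$. Consequently,
$$0\le\phi_{j+1}\le\tfrac12(\phi_j+\chi_j)\le2,\qquad \pi_{j+1}=2\pi_je^{-\chi_j-\phi_{j+1}}\le2/e+o(1)<3/4 .$$
The quantity $\Phi_j=\log\pi_j-\phi_j$ satisfies $\Phi_{j+1}-\Phi_j\ge\log2-2\chi_j$. It never falls by more than $4$. It rises whenever $\Phi_j\le-4$, since then $\pi_j\le e^{-2}$. Hence $\Phi_{j+1}\ge-8$ and $\pi_{j+1}\ge e^{-8}$, which proves the Claim.

#### Step 3: Choosing the Cost of the Block

*Reaching $w\approx0$ at time $J$.* Since $\partial_tF\ge-s$ and $\theta\le1/2$, the $t$-entry of $\delta_j$ is at most $\frac43sh_j$. Hence $t(\lambda_j)\le\frac53sh_j\le h_j$. At $\omega=-3\log n$, induction with the Claim gives $\ell_j\le-\log n$ for all $j\le J$.

Let $\omega_1$ be the least $\omega$ at which $\ell_J\ge1$ or $\max_{j<J}\ell_j\ge-1$. It exists because $\ell_1=\omega$. For $\omega\le\omega_1$, we have $\partial_tF(\lambda_j)\le-s/2$ for $j<J$. So $t$ increases up to $\lambda_J$, and it gains at least $sh_{J-1}/2\ge\log n/68$ after $\lambda_{J-1}$. Meanwhile $u$ drops by at most $4J=O(\log\log n)$. Therefore
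$$\ell_J\ge\ell_j+\log n/80\qquad(j<J).$$
It follows that $\ell_J=1$ at $\omega_1$, and that $\omega_1\le-\log n/100$. Choose a closed interval $I_J\subset[-3\log n,\omega_1]$ on which $\ell_J$ has range exactly $[-1,1]$. On this interval, (2) gives $|w_{J-1}|\le5+sh_J/3\le sh_J/2$.

*Staying there until time $K$.* Let $J\le k\le K$. Suppose that on $I_k$ the Claim applies, $\ell_k$ has range $[-1,1]$, and $|w_{k-1}|\le sh_J/2$. Then
$$w_k=-sh_k(e^{\ell_k}-1)+O(1),\qquad \ell_{k+1}=w_k+\theta(w_k-w_{k-1}). \tag{9}$$
Where $\ell_k=-1$ we get $\ell_{k+1}\ge w_k\ge0.6sh_k$. Where $\ell_k=1$ we get $\ell_{k+1}\le w_k\le-0.6sh_k$. So $\ell_{k+1}$ has range $[-1,1]$ on some closed subinterval $I_{k+1}$. There $w_k$ is a convex combination of $\ell_{k+1}$ and $w_{k-1}$, so $|w_k|\le sh_J/2$. This constructs $I_K$.

On $I_K$, the Claim gives $\nu_K=\Theta(\sqrt n/h_K)=\Theta(\log n/\sqrt n)$. By the intermediate value theorem, we can fix $\omega\in I_K$ with
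$$w_K=-\nu_K .$$
For $J\le j\le K$, the first equation in (9) now gives $|\ell_j|=O(\log n/h_j)$. The second gives $|w_j|\le|\ell_{j+1}|+|w_{j-1}|/3$. Hence
$$|w_j|=O(\log^2n/h_j)\quad(J\le j<K),\qquad\text{and so}\qquad w_{K-1}=o(\nu_K). \tag{10}$$

*The prescribed steps are the true steps.* Step 1 covers $h_1$. For $2\le j\le K$, let $Z_j=\Theta(n/h_j)$ be the contribution of the marginal coordinates to $\frac{h_j}2\|g_j\|^2$. We bound the three parts of $D_F(\eta_j,\lambda_j)$.

- The Claim and the inequality $e^{-\chi}-1+\chi\le\chi^2/2$ for $\chi\ge0$ give $D_G\le\frac34Z_j$.
- We have $w_j\le1$ for all $j\le K$, by the convex combination above and $w_0,w_K<0$. Thus $D_\Psi\le(w_j-\ell_j)^2$. This is $O(\log^2n)$ for $j<J$ and $O(\log^4n/h_j^2+\nu_K^2)$ for $j\ge J$. In both cases it is $o(Z_j)$.
- The segment $[\lambda_j,\eta_j]$ is low by (7), so $D_E=o(Z_j)$.

Each doubling trial therefore passes, and Algorithm 1 follows the prescribed run through iteration $K$.

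#### Step 4: Entering and Remaining in the Trap

By (10), state $K$ is trapped. Every trial at iteration $K+1$ has $\theta\le1$, so $w(\lambda)\in[-3\nu_K,-\nu_K]$. At $\lambda$, the values $u,u'$ lie below their values at $\eta_K$ by at most $4$. Hence $\lambda$ is low and $0\le\nabla G(\lambda)\le\nabla G(\eta_K)$ entrywise. Moreover, $|\langle a,\nabla G\rangle|\le\sqrt{2/m}\,\|\nabla G\|$ everywhere. Lemma 8 shows that $h_{K+1}$ has level at most $2$.

We next show that every state $k\ge K$ with
$$u(\eta_k)\ge-\log n/(4\varepsilon) \tag{11}$$
is regular. At time $K$, we have $\Psi+G+E\le O(\log n)$ and $\|\delta_K\|^2/h_K=O(n/h_K)=O(\log n)$. At time $k$, we have $\Psi,E\ge0$, $6\varepsilon u\ge-\frac32\log n$ and $p'-\rho u'\ge p'/2$. Lemma 2 therefore yields
$$n(p+p')+\|\delta_k\|^2/h_k=O(\log n). \tag{12}$$
In particular, $\nu_k$ is both $O(\log n/\sqrt n)$ and $\Omega(\varepsilon/\sqrt n)$.

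Let $z$ be as in Definition 6. Its values $u,u'$ are within $O(\sqrt{\log n/n})$ of those at $\eta_k$. So $z$ is low, $\|\nabla^2G(z)\|=O(\log n/n)$, and
$$\|\nabla G(z)-\nabla G(\eta_k)\|=O\big(\sqrt{\log n}\,(p+p')\big)=O\big(\sqrt{\log n}\,(\nu_k/\sqrt n+\rho)\big)=o(\nu_k).$$
The last equality uses the definition of $\rho$. Together with (6) and the bound on $\langle a,\nabla G\rangle$, this proves regularity.

As long as (11) holds, Lemma 7 applies inductively. Thus $h_{k+1}\le16h_*=O(1)$, the point $\lambda_{k+1}$ is low, and $\|\delta_{k+1}\|=O(\sqrt{\log n})$. Since $u$ is shared by $2m$ coordinates, it changes by $O(\sqrt{\log n/n})$ per iteration. It starts from $u(\eta_K)\ge-2\log n$. Hence $\lambda_1,\dots,\lambda_N$ are all low for some $N=\Omega(\sqrt{n\log n}/\varepsilon)$.

#### Step 5: The Cost after Rounding

For $k\le N$, (6) shows that $\hat X_k$ has mass $o(\varepsilon)$ outside $S\times S$. The row constraints on $S$ and the mass constraint then give
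$$\|A\hat x_k-b\|_1\ge s-m/n-o(\varepsilon)\ge2\varepsilon.$$

Let $\mathcal M=\{(i,i):i\notin S\}$, and write $X(\cdot)$ for the mass of $X$ on a set of entries. Every feasible plan satisfies
$$\langle C,X\rangle=s-(1-C_S)X(S\times S)-\tfrac12X(\mathcal M),\qquad X(S\times S)\le m/n .$$
Some feasible plan has $X(S\times S)=m/n$ and $X(\mathcal M)=3\varepsilon$. The rank-one term in (1) puts mass at most $\rho=o(\varepsilon)$ on $\mathcal M$, so $\bar X(\mathcal M)=o(\varepsilon)$. The cost of $\bar X$ exceeds the optimum by at least $(3/2-o(1))\varepsilon>\varepsilon$. ∎

### Proof of Theorem 4

Write $n=2m+1$ and split the first $2m$ indices into sets $S_1,S_2$ of size $m$. Take $s\in(1/6,1/3]$ with $h_*=1.01/(2s)$ on the grid, and let $\rho=(1-s)/(2m)$. Set
$$r_n=c_n=s,\qquad r_i=\rho\pm2\varepsilon/m,\qquad c_i=\rho\mp2\varepsilon/m,$$
with the upper signs on $S_1$ and the lower signs on $S_2$. The cost is:

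- $\gamma(\log(m/\rho)-1)$ on $S_1\times S_1$ and $S_2\times S_2$;
- $\gamma(-\log s-1-\omega)$ at $(n,n)$;
- $1/2$ on a perfect matching $\mathcal M\subset S_1\times S_2$;
- $1$ elsewhere.

By symmetry, the rows in $S_1$ and the columns in $S_2$ share one multiplier $u$. The rows in $S_2$ and the columns in $S_1$ share one multiplier $u'$, and $u_n=v_n$. Then (3) holds with $w=u_n+v_n+\omega$, $\|a\|^2=2$ and
$$G=(1-s)(e^{u+u'}-u-u')-4\varepsilon(u-u').$$
Everywhere, $\langle a,\nabla G\rangle=0$ and $\|\nabla G\|\ge4\varepsilon/\sqrt m$, with equality at $0$.

Choose $\omega=-\nu_0$. Since $h_0\ge4>h_*$, state $0$ is trapped. By Lemma 8, $h_1$ has level at most $2$.

While $|u|,|u'|\le\log n/(4\varepsilon)$ at $\eta_k$, Lemma 2 gives $e^{u+u'}+\|\delta_k\|^2/h_k=O(\log n)$. Hence $\nu_k=O(\log n/\sqrt n)$. The points $z$ of Definition 6 are low and satisfy $\|\nabla^2G(z)\|=O(\log n/n)$. Among them, $\nabla G$ varies by $O(\log^{3/2}n/n)=o(\nu_k)$. So state $k$ is regular. As in Step 4 above, Lemma 7 shows that the first $\Omega(\sqrt{n\log n}/\varepsilon)$ points $\lambda_k$ are low.

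A feasible plan puts mass at most $m\rho-2\varepsilon$ on each cheap block and at most $s$ on $(n,n)$. Some plan attains all three bounds and puts the remaining $4\varepsilon$ on $\mathcal M$. By (1) and (6), the rounded iterate puts mass $O(1/n)=o(\varepsilon)$ on $\mathcal M$. Its excess cost is at least $(2-o(1))\varepsilon$. ∎

## Rescaled APDAGD

### Proof of Theorem 9

We keep the unscaled $A$, $b$ and $z$. The rescaled method is then Algorithm 1 for the norm $\|z\|^2=\sum_iz_i^2/\sigma_i$, which we use throughout this proof. Its gradient is $g=\Sigma(Ax(\lambda)-b)$, where $\Sigma=\operatorname{diag}(\sigma)$. In particular, $-g\le B$ entrywise. Also $\|z\|_\infty\le\|z\|\le\sqrt{6n}\,\|z\|_\infty$.

#### Step 1: Bounding the Dual Solution

A strictly positive feasible point exists, so $F$ has a minimizer $z^*$. We claim it can be chosen with $\|z^*\|_\infty=O(1/\gamma+\Lambda)$, where $\Lambda=\log(n/\varepsilon)$. For OT this follows from Lemma 3.2 of Lin, Ho, and Jordan (2019), which gives the bound $1/\gamma+\log n-2\log\min_{i,j}\{r_i,c_j\}+O(1)$.

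For POT, all entries of $x^*=x(z^*)$ are at most $1$, so $u_i,v_j\le1$. Some $p_i$ and some $q_j$ are at least $e^{-O(\Lambda)}$, so $X_{ij}\le1$ gives $t\le1/\gamma+O(\Lambda)$. Some entry of $X$ is at least $e^{-O(\Lambda)}$, so $t\ge-O(\Lambda)$. Every row and column, including its slack, also has such an entry. Hence $u_i,v_j\ge-\max\{t,0\}-O(\Lambda)$.

Thus $\|z^*\|\le R$ for some $R=\widetilde O(\sqrt n/\varepsilon)$.

#### Step 2: A Large $\beta_k$ Suffices

Let $Q_k(z)$ be $\frac12\|z\|^2$ plus the sum, over $i\le k$, of $\alpha_i$ times the tangent plane of $F$ at $\lambda_i$. Its minimizer is $\zeta_k$. We have $Q_k(\zeta_k)\ge\beta_kF(\eta_k)$ by induction, because convexity and the test give
$$Q_k(\zeta_k)\ge\beta_kF(\lambda_k)-\tfrac12\alpha_k^2\|g_k\|^2\ge\beta_kF(\eta_k).$$
Hence, for all $z$,
$$\beta_kF(\eta_k)+\tfrac12\|z-\zeta_k\|^2\le Q_k(z)\le\beta_kF(z)+\tfrac12\|z\|^2. \tag{13}$$

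Taking $z=z^*$ shows that every $\zeta_k$ is within $R$ of $z^*$. The same holds for $\eta_k$, which is a convex combination of $\zeta_0,\dots,\zeta_k$. Since $\zeta_k=-\beta_k\Sigma(A\hat x_k-b)$, the Cauchy–Schwarz inequality gives
$$\|A\hat x_k-b\|_1\le2\sqrt{6n}\,R/\beta_k.$$
This is at most $\varepsilon/100$ once $\beta_k\ge\beta^*:=200\sqrt{6n}\,R/\varepsilon=\widetilde O(n/\varepsilon^2)$.

The tangent plane of $F$ at $\lambda$ has value $-f(x(\lambda))/\gamma$ at $0$. Taking $z=0$ in (13) and using convexity of $f$ gives $f(\hat x_k)\le-\gamma F(z^*)=f(x^*)$. This is at most the unregularized optimum, since feasible entries are at most $1$.

When $\beta_k\ge\beta^*$, the entropy of $\hat x_k$ is at most
$$(2\|\hat X_k\|_1+\|\hat p_k\|_1+\|\hat q_k\|_1)\log n+3/e\le2.4\log n.$$
So the cost of $\hat x_k$ exceeds the optimum by at most $0.6\varepsilon$. Rounding adds at most $0.23\varepsilon$.

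Finally, (13) at $z=0$ gives $F(\eta_k)\le F(0)$. The inequality $\log y\le y/2$ gives $F(z)-F(z^*)\ge\frac12\|x(z)\|_1-\|x^*\|_1$. Therefore
$$W_k:=\Big(\max_i\sigma_i(Ax(\eta_k))_i\Big)^{-1}\ge e^{-O(\Lambda)}. \tag{14}$$

#### Step 3: Short Trials

Consider a trial at iteration $k$. Since $-g_i\le B$ for every earlier gradient, $\zeta_{k-1}-\zeta_j\le B\beta_{k-1}$ entrywise for $j<k$. Hence, entrywise,
$$\lambda-\eta_{k-1}=\tau(\zeta_{k-1}-\eta_{k-1})\le\min\{B\alpha,2R\tau\},\qquad \eta-\lambda\le Bh .$$
Call the trial *short* if both right-hand sides are at most $0.01$.

Each column of $A$ has at most three ones. So for a short trial, $x(z)\le e^{0.06}x(\eta_{k-1})$ on $[\lambda,\eta]$. The matrix of second derivatives of $F$ there satisfies
$$A\operatorname{diag}(x(z))A^\top\preceq3\operatorname{diag}(Ax(z))\preceq4W_{k-1}^{-1}\Sigma^{-1}.$$
Consequently,
$$\text{a short trial with }h\le W_{k-1}/4\text{ passes.} \tag{15}$$

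Suppose the accepted trial is short. Fix $i$ and let $\xi=\sigma_i(Ax(\lambda_k))_i\le e^{0.03}/W_{k-1}$. The gradient step multiplies every primal entry in constraint $i$ by at most $e^{0.03-h_k\xi}$. Since $\xi e^{-h\xi}\le(1/\xi+h)^{-1}$, we obtain
$$W_k\ge e^{-0.06}(W_{k-1}+h_k). \tag{16}$$

#### Step 4: Counting Iterations

We count the iterations with $\beta_k<\beta^*$. Since $\alpha\le h+\sqrt{h\beta_{k-1}}$, (14) and (15) show that all trials below a threshold $e^{-O(\Lambda)}$ pass. As $h_0\ge1/12$, the quantity $V_k=\min\{W_k,10h_k\}$ lies between $e^{-O(\Lambda)}$ and $10\beta^*$.

Call iteration $k$ *productive* if $Bh_k>1/200$, or if both $B\alpha_k>1/200$ and $R\tau_k>1/400$. Doubling $h$ at most doubles $\alpha$ and $\tau$. So in an unproductive iteration, both $h_k$ and $2h_k$ give short trials. Either $h_k=2h_{k-1}$ or the trial $2h_k$ failed, so (15) yields
$$h_k\ge\min\{2h_{k-1},W_{k-1}/8\}\ge V_{k-1}/8 .$$
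By (16), $V_k\ge1.05V_{k-1}$. There are therefore at most $O(\Lambda)$ consecutive unproductive iterations.

Since $\alpha_k\ge h_k$, each productive iteration increases $\beta_k$ by $\Omega(1/B)$. There are thus $O(B\beta^*)=\widetilde O(nB/\varepsilon^2)$ of them.

Each productive iteration also either increases $\sqrt{\beta_k}$ by at least $\sqrt{h_k}/2=\Omega(1)$, or increases $\log\beta_k$ by at least $\tau_k=\Omega(1/R)$. Their number is thus also $O(\sqrt{\beta^*}+R\Lambda)=\widetilde O(\sqrt n/\varepsilon)$. Multiplying the smaller count by $O(\Lambda)$ proves the theorem. ∎
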